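# Dimension-dependent moment thresholds for the strong consistency of M-estimates in linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex M-estimates for i.i.d. errors and fixed designs with $p$ regressors and maximal leverage $O(n^{-\delta})$, $0<\delta<1$. The score is assumed to have bounded increments and a mean that crosses zero at a linear rate. Over this class, the critical order of the error moment for strong consistency is $\min\{1/\delta,(p+1)/(1+\delta)\}$, and the one-sided Huber loss gives the lower bound. We also find the critical order for each $\mathscr L^q$ estimate, $1<q\le2$. Sufficiency at the critical order itself is not addressed.

**MR(2010) Subject Classification** 62F12, 62J05

Let the observations satisfy
$$Y_i=x_i'\beta_0+e_i,\qquad i=1,2,\dots,n,\tag{1}$$
where $x_1,x_2,\dots$ is a nonrandom sequence in $\mathbb R^p$ and the errors $e_i$ are independent and identically distributed (i.i.d.). Given a convex function $\rho$ that is not monotone, an M-estimate $\hat\beta_n$ is any minimizer of $\sum_{i\le n}\rho(Y_i-x_i'\beta)$. Fix a function $\psi$ lying between the left and right derivatives $\psi_-$ and $\psi_+$ of $\rho$. Put $S_n=\sum_{i\le n}x_ix_i'$, suppose that some $S_{n_0}$ is nonsingular, and let $d_n=\max_{i\le n}x_i'S_n^{-1}x_i$ for $n\ge n_0$. The usual conditions are that, for positive constants $\Delta,C_0,C_1$,
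$$\psi(u+h)-\psi(u)\le C_0\quad(0<h<\Delta,\ u\in\mathbb R),\tag{2}$$
$$\mathrm E\psi(e_1)=0,\qquad|\mathrm E\psi(e_1+u)|\ge C_1|u|\quad(|u|<\Delta),\tag{3}$$
$$d_n=O(n^{-\delta}).\tag{4}$$

The next theorem is due to Zhao (2002) for $\delta<1$ and to Wang and Hu (2015) for $\delta=1$.

**Theorem A.** Let $0<\delta\le1$. If (2)–(4) hold and $\mathrm E|\psi(e_1)|^{1/\delta}<\infty$, then $\hat\beta_n\to\beta_0$ a.s.

For $\delta=1$ the moment condition is already part of (3). We ask how far its order can be lowered when $\delta<1$. We add the upper counterpart of (3),
$$|\mathrm E\psi(e_1+u)|\le C_2|u|\quad(|u|<\Delta).\tag{5}$$
Given (3), this holds whenever $\psi$ is Lipschitz. It also holds for $\rho(u)=|u|^q$, $1<q\le2$, when $e_1$ has a bounded density.

**Theorem 1.** In model (1), let $0<\delta<1$ and
$$s_p=\min\Big\{\frac1\delta,\ \frac{p+1}{1+\delta}\Big\}.$$

(i) If (2)–(5) hold and $\mathrm E|e_1|^s<\infty$ for some $s>s_p$, then $\hat\beta_n\to\beta_0$ a.s.

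(ii) Let $\psi(u)=\max(u,-1)$, the one-sided Huber score. For every $0<s<s_p$ there are a design and an error law such that (2)–(5) hold, $\psi(e_1)=e_1$, $\mathrm E|e_1|^s<\infty$, and $\limsup_n\|\hat\beta_n\|=\infty$ a.s.

**Theorem 2.** In model (1), let $\rho(u)=|u|^q$ with $1<q\le2$, and assume (3) and (5). Let $0<\delta<1$, $\tau=2/(1+\delta)$, and
$$r_{p,q}=\begin{cases}\tau,&p=1\text{ or }q\ge\tau,\\[2pt] \dfrac{q}{q+1-\tau},&p\ge2\text{ and }q<\tau.\end{cases}$$

(i) If $\mathrm E|\psi(e_1)|^r<\infty$ for some $r>r_{p,q}$, then $\hat\beta_n\to\beta_0$ a.s. for every design satisfying (4).

(ii) If $\mathrm E|\psi(e_1)|^{r_{p,q}}=\infty$, then $\limsup_n\|\hat\beta_n\|=\infty$ a.s. for some design satisfying (4).

*Proof.* Both theorems are proved in the Appendix.

*Remark 1.* When $p\ge1/\delta$, the order $1/\delta$ in Theorem A cannot be lowered, even for one fixed loss with a Lipschitz score. For the $\mathscr L^q$ estimates it can always be lowered under (5), since $\tau\le r_{p,q}<1/\delta$. For example, at $\delta=1/4$ Theorem A asks for order 4, and the critical orders are as follows.

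| | $p=1$ | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|---|
| $s_p$ | 1.6 | 2.4 | 3.2 | 4 |
| $r_{p,q}$ with $q=1.2$ | 1.6 | 2 | 2 | 2 |

*Remark 2.* Condition (4) implies $S_n^{-1}\to0$. Least squares is then strongly consistent for centered errors of finite variance, whatever $p$ is (Lai, Robbins and Wei, 1979). By Theorem 1(ii), the analogous statement for M-estimates fails when $p\ge2$ and $\delta<1/2$. The exponent $\tau$ comes from the theory of least squares with infinite variance (Chen, Zhu and Fang, 1996; Jin and Chen, 1999), and we claim no novelty for $q=2$. The larger exponents arise because a nonlinear score can pass a large error from an accurately estimated coefficient to a poorly estimated one.

*Remark 3.* Theorem 1(i) uses (5) and a moment of $e_1$ rather than of $\psi(e_1)$, so it does not contain Theorem A. Our proofs do not decide whether a moment of exactly the critical order suffices. Theorem A shows that it does in Theorem 1 when $p\ge1/\delta$.

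## Appendix

We take $\beta_0=0$ without loss of generality. Throughout, $\tau=2/(1+\delta)\in(1,2)$, $N$ runs over large powers of two, and $m=\lceil N^\delta\rceil$. The positive constants $c,C$ do not depend on $N$. We write $A\preceq B$ for $A\le C(\log N)^CB$.

Put $\xi_i=\psi(e_i)$ and, for a given $n$, $z_i=x_i'\hat\beta_n$. As $\hat\beta_n$ is a minimizer, there are $\hat\psi_i\in[\psi_-(e_i-z_i),\psi_+(e_i-z_i)]$ with
$$\sum_{i\le n}x_i\hat\psi_i=0.\tag{A.1}$$
Let $g_i=\xi_i-\hat\psi_i$ and $\bar g_i(w)=\psi(e_i+w)-\psi(e_i-w)$ for $w\ge0$. Monotonicity, (2) and (5) give
$$z_ig_i\ge0,\qquad |g_i|\le\bar g_i(w)\ \text{ if }|z_i|<w,\qquad\bar g_i(w)\le C(1+w),\qquad\mathrm E\bar g_i(w)\le Cw.\tag{A.2}$$
For $\rho(u)=|u|^q$ we also have $|\psi(u)-\psi(w)|\le C|u-w|^{q-1}$, which implies (2).

The proofs rest on four lemmas.

**Lemma 1** (Bernstein's inequality; see Bennett, 1962). Let $X_1,\dots,X_n$ be independent and centered, with $|X_i|\le b$ and $\sum\mathrm EX_i^2\le V$. Then $P(|\sum X_i|>t)\le2\exp\{-t^2/(2bt+2V)\}$ for $t>0$.

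**Lemma 2.** Assume (2) and $\mathrm E|e_1|^\alpha<\infty$ for some $\alpha>0$. There is an integer $\kappa\ge2$, depending only on $\alpha$, such that almost surely, for all large $N$ and all $N\le n\le2N$,
$$\sum_{i\le n}(1+z_i^2+\xi_i^2+\hat\psi_i^2)\le Q:=N^\kappa.\tag{A.3}$$

*Proof.* We have $|\psi_\pm(u)|\le C(1+|u|)$ and $c|u|-C\le\rho(u)\le C(1+u^2)$. Comparing the objective at $\hat\beta_n$ and at $0$ gives $\sum|z_i|\le C\sum(1+e_i^2)$. Finally, $e_n=o(n^{1/\alpha})$ a.s. ∎

The lemma applies in both theorems, since in Theorem 2 condition (3) gives $\mathrm E|e_1|^{q-1}<\infty$. From now on $\Lambda=Q^7$.

**Lemma 3.** Assume (2), (3) and (5). Let $0\le v_i\le1$ and $\sum_{i\le n}v_i^2=O(n^\delta)$. Then almost surely $\sum_{i\le n}v_i\bar g_i(Rv_i)=O(n^\delta)$ for every $R>0$. If also $\mathrm E|\xi_1|^\tau<\infty$, then $\sum_{i\le n}v_i\xi_i=o(n^\delta)$ a.s.

*Proof.* It suffices to treat integer $R$. By (A.2), the mean and variance of $v_i\bar g_i(Rv_i)$ are $O(v_i^2)$. Since $\sum v_i^2i^{-2\delta}<\infty$, Kolmogorov's criterion gives the first claim.

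For the second, truncate $\xi_i$ at $N^{1/\tau}$ when $N<i\le2N$. Almost surely this changes finitely many terms. The variances and the absolute means of the truncated terms of $\sum v_i\xi_ii^{-\delta}$ sum to at most
$$C\sum_NN^{-\delta}\mathrm E\xi_1^2I(|\xi_1|\le N^{1/\tau})\quad\text{and}\quad C\sum_NN^{(1-\delta)/2}\mathrm E|\xi_1|I(|\xi_1|>N^{1/\tau}),$$
respectively. Both are at most $C\mathrm E|\xi_1|^\tau$. So the series converges a.s., and Kronecker's lemma applies. ∎

The last lemma is deterministic. It sorts the directions of an arbitrary design by the speed at which they acquire information. For $1\le q\le2$ let
$$\Phi(u)=u^2\quad(|u|\le1),\qquad\Phi(u)=1+2(|u|^q-1)/q\quad(|u|>1).$$
This function is convex and lies between $\min(u^2,|u|^q)$ and twice that quantity. The ratio $\Phi(u)/u^2$ is nonincreasing in $|u|$. Put
$$\|\gamma\|_t^2=\gamma'S_t\gamma,\qquad H_t(\gamma)=\sum_{i\le t}\Phi(x_i'\gamma),\qquad B_t(D)=\{\gamma:H_t(\gamma)\le D\}.$$
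Then $B_t(1)$ is the unit ball of $\|\cdot\|_t$, and $B_t(1)\subset B_t(D)\subset DB_t(1)$ for $D\ge1$.

Let $\mathcal D$ be the set of powers of two in $[1,Q^2]$, and let $K=2^{p+2}$. A *cell* $\nu=(a,t,b,F)$ consists of integers $0\le a<t$ and $N\le t\le b\le2N$, and a subspace $F\subset\mathbb R^p$ such that
$$F\cap B_t(D)\subset KB_b(D)\quad\text{for all }D\in\mathcal D.\tag{A.4}$$
Its *window* is the integer interval $I_\nu=(a,b]$.

**Lemma 4.** There is a tree of cells of depth $p$, with root $(0,N,2N,\{0\})$, that has the following properties.

(a) The window of a child is contained in that of its parent, and each index lies in $\preceq1$ windows.

(b) Every $n\in[N,2N]$ has a branch $\nu_j=(a_j,t_j,b_j,F_j)$, $0\le j\le p$, with $t_j\le n\le b_j$. Put $a_{p+1}=n$, and call $j$ *active* if $a_{j+1}>a_j$. If $j$ is active, then $a_{j+1}\ge t_j$, and for every $\beta\in\mathbb R^p$ there is $\gamma\in F_j$ with
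$$\|\beta-\gamma\|_{a_{j+1}}\le2K\Lambda^{-1}\|\beta\|_n.$$

*Proof.* We construct the children of a cell $(a,t,b,F)$ with $\dim F<p$. Let $V$ be the $S_t$-orthogonal complement of $F$. If $\beta=\gamma+w$ with $\gamma\in F$ and $w\in V$, then (A.4) with $D=1$ gives, for $t\le n\le b$,
$$\|\gamma\|_b\le K\|\gamma\|_t\le K\|\beta\|_n,\qquad\|w\|_n\le2K\|\beta\|_n.\tag{A.5}$$

Set $c_0=t$. Let $c_{l+1}$ be the first $n\in(c_l,b]$ such that $\|w\|_n>\Lambda\|w\|_{c_l}$ for all nonzero $w\in V$. If there is none, set $c_{l+1}=b+1$ and stop. Some nonzero $w_l\in V$ satisfies $\|w_l\|_{c_{l+1}-1}\le\Lambda\|w_l\|_{c_l}$. Put $F^l=F+\mathbb Rw_l$. By (A.5),
$$\|\beta\|_{c_{l+1}-1}\le3K\Lambda\|\beta\|_{c_l}\qquad(\beta\in F^l).$$
Hence, as $n$ runs through $[c_l,c_{l+1})$, the volume in $F^l$ of $F^l\cap B_n(D)$ decreases by a factor of at most $(3K\Lambda D)^p$.

Cut $[c_l,c_{l+1})$ into pieces. A new piece begins whenever, for some $D\in\mathcal D$, this volume falls below half its value at the start of the current piece. There are $O(\log^2N)$ pieces. Each piece $[t',b']$ gives a child $(a',t',b',F^l)$, where $a'=a$ if $l=0$ and $a'=c_{l-1}$ if $l\ge1$.

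To check (A.4) for the child, let $A\subset B$ be symmetric convex bodies of dimension at most $p$ with $\operatorname{vol}B\le2\operatorname{vol}A$. Suppose $y\in B$ has norm $\lambda>0$ relative to $A$. The sets $\frac12A+(k/\lambda)y$, for integers $|k|\le\lambda/2$, lie in $B$ and have disjoint interiors. Thus $(\lambda-1)2^{-p}\le2$, and so $B\subset KA$.

The windows are nested. An index can lie in windows of children for at most three values of $l$, so (a) follows by induction on the depth.

For (b), follow the pieces that contain $n$. If $j<p$ is active, the next cell has $l\ge1$. Then $a_{j+1}=c_{l-1}\ge t_j$, and $\|w\|_{c_{l-1}}\le\Lambda^{-1}\|w\|_n$ on $V$. Now use (A.5). For $j=p$ we have $F_p=\mathbb R^p$ and take $\gamma=\beta$. ∎

*Proof of Theorems 1(ii) and 2(ii).* Let $\mathbf u_1,\dots,\mathbf u_p$ be the coordinate vectors. For each design below and each integer $R$, we show that the event $\{\sup_{n\ge n_0}\|\hat\beta_n\|<R\}$ is null. We argue on this event, outside the null sets of Lemmas 2 and 3. Constants in $O(\cdot)$ may be random but do not depend on $N$ or $n$.

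*Step 1: the exponent $\tau$.* Suppose $\mathrm E|\xi_1|^\tau=\infty$. Take $x_i=v_i\mathbf u_k$ with $k\equiv i\pmod p$ and $v_i=i^{(\delta-1)/2}$. Then (4) holds. Adding the $p$ equations (A.1) and using Lemma 3, we get
$$\sum_{i\le n}v_i\xi_i=\sum_{i\le n}v_ig_i=O(n^\delta).$$
Taking differences gives $\xi_n=O(n^{1/\tau})$, which has probability zero by the Borel–Cantelli lemma. This proves Theorem 2(ii) whenever $\mathrm E|\xi_1|^\tau=\infty$.

For Theorem 1(ii), let $e_1$ be a centered Pareto variable, scaled so that $e_1\ge-1/2$, with $P(e_1>u)\sim cu^{-\alpha}$. Then $\xi_1=e_1$ and $\mathrm E\psi(e_1+u)=u$ for $|u|<1/2$, so (2), (3) and (5) hold. If $p=1$, choose $\max(s,1)<\alpha<s_1=\tau$ and use the design above. If $p\ge2$, then $s_p>\tau$, and we choose $\max(s,\tau)<\alpha<s_p$.

In both theorems we may therefore assume from now on that $p\ge2$ and $\mathrm E|\xi_1|^\tau<\infty$.

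*Step 2: a frame for the two remaining designs.* A long initial segment runs cyclically through $\mathbf u_1,\dots,\mathbf u_p$. The later rows are written in stages $(N,2N]$. We keep current scales $A_1,\dots,A_p$, initially equal to 1. To *raise* coordinate $k$ is to repeat the following $\log_2\Lambda$ times: double $A_k$, then write $m$ copies of $A_k\mathbf u_k$. Coordinate $p$ is never raised.

A stage opens with $m$ copies of $A_k\mathbf u_k$ for each $k$. It continues with the blocks described below and is cut off at index $2N$. Every row will satisfy $|x_{ik}|\le A_k$ when it is written. At any time $n$ in the stage and for each $k$, at least $cm$ rows are multiples of $\mathbf u_k$ with coefficient at least $A_k/2$. Thus $S_n\ge cm\operatorname{diag}(A_k^2)$, and (4) holds.

Suppose that at time $n$ the latest raising of coordinate $k$ began at row $i_0$ of the current stage and is complete. Then $|x_{ik}|\le A_k/\Lambda$ for $i<i_0$. Also $A_k\hat\beta_{nk}$ is one of the $z_i$. By (A.3),
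$$\sum_{i<i_0}|x_{ik}\hat\psi_i|\le A_k,\qquad|x_{ik}\hat\beta_{nk}|<1/N\quad(i<i_0).\tag{A.6}$$

*Step 3: the one-sided Huber loss.* Put $M=N^{1/s_p}\ge N^\delta$, $L=\lceil M\rceil$ and $v=N^\delta/M$. A $0$-block is the single row $A_1\mathbf u_1$, called a *leaf*. For $1\le k\le p-1$, a $k$-block consists of, in order:

- a raising of coordinate $k$;
- one *link*, equal to $-A_k\mathbf u_k+A_{k+1}\mathbf u_{k+1}$ if $k<p-1$, and to $-A_{p-1}\mathbf u_{p-1}+v\mathbf u_p$ if $k=p-1$;
- $L$ successive $(k-1)$-blocks.

Fill the stage with $(p-1)$-blocks. Runs of $L\ge m$ leaves are separated by $O(m\log N)$ rows, so the stage has at least $cN/\log N$ leaves. Its contribution to $\sum x_{ip}^2$ is at most $m+v^2(NM^{1-p}+1)=O(m)$, because $M^{p+1}\ge N^{1+\delta}$. Thus Lemma 3 applies with $v_i=x_{ip}$.

Let $n$ be a leaf. Put $l_0=n$, and let $l_k$ be the link of the $k$-block containing $n$. If $i\le n$, $x_{ip}\ne0$ and $i\ne l_{p-1}$, then row $i$ precedes the current $(p-1)$-block and involves only the last two coordinates. It has $x_{ip}\ge1/N$, so $|z_i|<(R+1)x_{ip}$ by (A.6). The last equation of (A.1) and Lemma 3 give
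$$v\hat\psi_{l_{p-1}}=-\sum_{i<l_{p-1}}x_{ip}(\xi_i-g_i)=O(m).\tag{A.7}$$
Hence $\hat\psi_{l_{p-1}}=O(M)$.

For $k<p$, divide the $k$th equation of (A.1) by $A_k$. Within the current $k$-block, the only negative coefficient is $-1$, at $l_k$. The positive coefficients sum to at most $2m+L$, and the one at $l_{k-1}$ equals 1. Since every $\hat\psi_i\ge-1$, (A.6) yields
$$\hat\psi_{l_{k-1}}\le\hat\psi_{l_k}+2m+L+1.$$
So $\hat\psi_{l_k}=O(M)$ for all $k$. On the other hand, $\sum_kx_{l_k}=v\mathbf u_p$, $\hat\psi_i\ge e_i-z_i$ and $e_i\ge-1/2$. Therefore
$$\sum_{k=0}^{p-1}\hat\psi_{l_k}\ge e_n-p/2-R.$$
It follows that $e_n=O(M)$ along the leaves. But $\alpha<s_p$, so $\sum_N(N/\log N)P(e_1>M\log N)=\infty$. By the Borel–Cantelli lemma our event is null. This proves Theorem 1(ii).

*Step 4: the $\mathscr L^q$ loss with $q<\tau$.* Put
$$W=\lceil N^{1/\tau}\rceil,\qquad v=m/W,\qquad U=(W/m)^{1/q},\qquad M=W/U=mU^{q-1}.$$
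Since $m\asymp W^{2-\tau}$, we have $W\asymp M^{r_{p,q}}$. A block now consists of a raising of coordinate 1, then $W$ links $-(A_1/U)\mathbf u_1+v\mathbf u_p$, then $m$ leaves $A_1\mathbf u_1$. Its length is of order $W$, so the number of leaves in a stage is of order $Nm/W\asymp W$. Also $Nv^2=O(m)$, so Lemma 3 again applies to $x_{ip}$.

Let $n$ be a leaf or the last link of a block. Let $J$ be the set of links of that block, and put $y=A_1\hat\beta_{n1}$. The argument for (A.7) gives $\sum_J\hat\psi_i=O(m/v)=O(W)$. For $i\in J$, the Hölder continuity of $\psi$ gives
$$|\hat\psi_i-\psi(y/U)|\le C(|\xi_i|+R^{q-1}).$$
By the Marcinkiewicz–Zygmund law, $\sum_{i\le t}(|\xi_i|-\mathrm E|\xi_1|)=o(t^{1/\tau})$ a.s., so $\sum_J|\xi_i|=O(W)$. Consequently $\psi(y/U)=O(1)$, that is, $y=O(U)$.

The other rows of the block up to time $n$ have the form $\lambda_iA_1\mathbf u_1$, with $0<\lambda_i\le1$ and $\sum\lambda_i\le3m$. For them $g_i=O(U^{q-1})$. The first equation of (A.1) and (A.6) give
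$$\sum\lambda_i\xi_i=\sum\lambda_ig_i+U^{-1}\sum_J\hat\psi_i+O(1)=O(M).$$
Subtracting this relation at consecutive times shows that $\xi_n=O(M)$ along the leaves. However, $\mathrm E|\xi_1|^{r_{p,q}}=\infty$ implies $\sum_NWP(|\xi_1|>kM)=\infty$ for every positive integer $k$. The Borel–Cantelli lemma proves Theorem 2(ii). ∎

*Proof of Theorems 1(i) and 2(i).* If $s_p=1/\delta$, Theorem 1(i) follows from Theorem A, because $|\xi_1|\le C(1+|e_1|)$. We treat the remaining assertions together.

- *Case I* (Theorem 1). Take $q=1$ in $\Phi$, and put $\Psi(f)=f^2$, $\zeta_i=1+|e_i|$, $r_*=(p+1)/(1+\delta)$ and $r=s$.
- *Case II* (Theorem 2). Take the given $q$ in $\Phi$, and put $\Psi(f)=\max(f^2,f^{q/(q-1)})$, $\zeta_i=1+|\xi_i|$ and $r_*=r_{p,q}$.

In both cases $r>r_*\ge\tau$, $\mathrm E\zeta_1^r<\infty$ and $|\xi_i|\le C\zeta_i$.

The plan is to count the positions at which a value $\zeta_i$ of size $M$ can move the estimate. Counting functions of this kind were used for linear averages by Jamison, Orey and Pruitt (1965). The combination of a finite net with Lemma 1 is as in Wang and Hu (2015).

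*Step 1: envelopes.* For $N\le t\le2N$ and $\gamma\ne0$, let $u=\max_{i\le t}|x_i'\gamma|$. By (4), $u^2\le C\|\gamma\|_t^2/m$. Hence
$$H_t(\gamma)\ge\Phi(u)u^{-2}\|\gamma\|_t^2\ge cm\Phi(u).\tag{A.8}$$
Fix $\varepsilon>0$, on which constants may now depend. Since $S_{n_0}$ is nonsingular, $u\ge c\|\gamma\|$. So there is $c_\varepsilon>0$ such that $H_N(\gamma)\ge c_\varepsilon m$ whenever $\|\gamma\|\ge\varepsilon$.

A *pair* $\pi=(\nu,D)$ consists of a non-root cell $\nu=(a,t,b,F)$ of Lemma 4 and a level $D\in\mathcal D$ with $D\ge c_\varepsilon m$. Choose a basis $\gamma_1,\dots,\gamma_k$ of $F$ in $F\cap B_t(D)$ with maximal absolute determinant (an Auerbach basis). By Cramer's rule, every element of $F\cap B_t(D)$ has coordinates in $[-1,1]$.

Define the *envelope* of $\pi$ by $h_i=\sum_l|x_i'\gamma_l|$ for $i\le b$ and $h_i=0$ for $i>b$. From (A.4) and (A.8),
$$\sum_i\Phi(h_i)\le CD,\qquad\max_i\{h_i+\Phi(h_i)\}\le CD/m,\qquad\sum_ih_i^2\le CD^2/m.\tag{A.9}$$
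The third bound follows from the first two, since $h^2\le\Phi(h)\max(1,h)$.

Let $\Gamma_\pi$ be the set of vectors $y=(x_i'\sum_l\lambda_l\gamma_l)_{i\le b}$, extended by zero, with $\lambda_l\in[-1,1]\cap\Lambda^{-1}\mathbb Z$. They satisfy $|y_i|\le h_i$. There are at most $N^C$ pairs and such vectors in all.

Put $\theta=1/\log N$. A pair $(\mu,D')$ is a *successor* of $(\nu,D)$ if $\mu$ is a proper descendant of $\nu$, $D'\ge D$, and there are numbers $f_i\ge0$ with
$$\sum_{i\in I_\mu}\Psi(f_i)\le D',\qquad\sum_{i\in I_\mu}h_if_i\ge\theta D.\tag{A.10}$$
Here $h$ is the envelope of $(\nu,D)$. Generation 0 consists of the pairs with $a=0$. Generation $k+1$ consists of the successors of pairs in generation $k$. Only generations $0,\dots,p-1$ can be nonempty. A pair is *marked* if it belongs to one of them.

In Case I, call $i$ *heavy* for a pair if $h_i>\sqrt D$, and *light* otherwise. In Case II every index is light. Give a light index the weight $h_i/D$ and a heavy index the weight $D^{-1/2}$. Let $\omega_i$ be the largest weight of $i$ over all marked pairs, or zero if no pair is marked. All these objects are nonrandom, and $\omega_i\le C/m$.

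*Step 2: counting.* We claim that, uniformly in $M\ge1$,
$$\#\{i\le2N:\omega_i\ge1/M\}\preceq M^{r_*}.\tag{A.11}$$
Let $\mathcal N_k(D)$ be the number of pairs of level $D$ in generation $k$. Lemma 4(a) gives $\mathcal N_0(D)\preceq1$. An index of weight at least $1/M$ has $h_i\ge D/M$. By (A.9), one pair has at most
$$C\min\{M^2/m,\ D/\Phi(D/M)\}\tag{A.12}$$
such indices. There are $O(\log N)$ levels, so generation 0 contributes $\preceq\min(N,M^2/m)\le M^\tau$ indices. This settles $p=1$.

Now let $p\ge2$. For a fixed pair $(\nu,D)$ put $G_\mu=\sum_{i\in I_\mu}\Phi(h_i)$. By Lemma 4(a) and (A.9), $\sum_\mu G_\mu\preceq D$.

In Case I, (A.10) implies
$$\theta D/\sqrt{D'}\le\Big(\sum_{i\in I_\mu}h_i^2\Big)^{1/2}\le\sqrt{G_\mu}+G_\mu.$$
By the first inequality, (A.9) and Lemma 4(a), a pair has $\preceq D'/m$ successors of level $D'$. By both inequalities together, it also has $\preceq D'/D+\sqrt{D'}$ of them. Use the former bound for the first generation and the latter thereafter. Induction gives
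$$\mathcal N_k(D)\preceq D^{(k+1)/2}/m\qquad(1\le k\le p-1).$$
Weights in Case I are at most $D^{-1/2}$, so only levels $D\le M^2$ matter. By (A.12), each such level contributes
$$\preceq D^{p/2}m^{-1}(M^2/D+M)\le2M^{p+1}/m$$
indices. Since $\min(N,M^{p+1}N^{-\delta})\le M^{(p+1)/(1+\delta)}$, (A.11) follows.

In Case II we have $uf\le\Phi(u)+\Psi(f)$ for $u,f\ge0$. Apply this with $u=\lambda h_i$, where $\lambda=2D'/(\theta D)\ge1$. Then (A.10) gives $\theta D\le\lambda G_\mu+D'/\lambda$, and so $G_\mu\ge\theta^2D^2/(4D')$. A pair thus has $\preceq D'/D$ successors of level $D'$. By induction,
$$\mathcal N_k(D)\preceq D/m.\tag{A.13}$$

We need a second bound. By Hölder's inequality, (A.10) implies $\sum_{I_\mu}h_i^q\ge(\theta D)^q(D')^{1-q}$. Sum $\sum_{I_\nu}h_i^q$ over the pairs of level $D$ in generation $k$, each with its own envelope. The terms with $h_i>1$ total at most $CD\mathcal N_k(D)$. The other terms number $\preceq N$ by Lemma 4(a), and their values $h_i^2$ total $\preceq D^2/m$ by (A.9) and (A.13). By Hölder's inequality they contribute
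$$\preceq N^{1-q/2}(D^2/m)^{q/2}\le D^qN^{1-q/\tau}.$$
Using Lemma 4(a) once more, we obtain
$$(D')^{1-q}\mathcal N_{k+1}(D')\preceq\sum_{D\le D'}\{D^{1-q}\mathcal N_k(D)+N^{1-q/\tau}\}.$$
Also $D^{1-q}\mathcal N_0(D)\preceq m^{1-q}\le N^{1-q/\tau}$. Hence
$$\mathcal N_k(D)\preceq D^{q-1}N^{1-q/\tau}.\tag{A.14}$$

By (A.12) and (A.13), the levels $D\le M$ contribute $\preceq\min(N,M^2/m)\le M^\tau$ indices. For $D>M$, one pair contributes at most $CM^qD^{1-q}$ indices. By the second bound in (A.9), it contributes none unless $D^{q-1}\le CM^q/m$. So (A.13) and (A.14) show that these levels contribute
$$\preceq\min\big\{N,\ M^qN^{1-q/\tau},\ (M^qN^{-\delta})^{1/(q-1)}\big\}$$
indices.

If $q\ge\tau$, use the first term when $N\le M^\tau$ and the second otherwise. This gives the bound $M^\tau$. If $q<\tau$, use the second term when $N\le M^{\tau r_*}$ and the third otherwise. Since $r_*(q+1-\tau)=q$ and $\delta\tau=2-\tau$, both give $M^{r_*}$. This proves (A.11).

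Let $r'=\min(r,2)>\tau$. Sum (A.11) over dyadic $M\ge cm$. For a sufficiently small $\sigma>0$ and all large $N$,
$$\sum_i\omega_i^r\le N^{-(r+1)\sigma},\qquad N^{1-r'/\tau}\le N^{-\sigma}.\tag{A.15}$$

*Step 3: the random terms.* Let $\eta=Q^{-4}$ and
$$Z_i(u)=|u|\min\{|\psi(e_i)-\psi(e_i-u)|,\ C_3(1+|u|^{q-1})\},$$
where $C_3$ is $C_0$ in Case I and the Hölder constant of $\psi$ in Case II. Then
$$0\le Z_i(u)\le C(1+\Phi(u)),\qquad c\Phi(u)\le\mathrm EZ_i(u)\le C\Phi(u).\tag{A.16}$$
The upper bounds follow from the definition and (A.2). For the lower bound in Case I, clip $u$ to $[-\Delta/2,\Delta/2]$ inside $\psi$ and use (2) and (3). In Case II the minimum always equals its first term. There we use (3) and monotonicity for bounded $u$, and $|\mathrm E\psi(e_1-u)-\psi(-u)|\le C$ for large $|u|$.

We claim that almost surely, for all large $N$, the following hold for every marked pair $\pi$ with level $D$ and envelope $h$, every $y\in\Gamma_\pi$, and every interval $J\subset[1,2N]$:
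$$\Big|\sum_{i\in J\text{ light}}y_i\xi_i\Big|\le\theta D,\qquad\sum_{i\text{ heavy}}\zeta_i^2\le\theta D,\tag{A.17}$$
$$\sum_{i\in J\text{ light}}Z_i(y_i/2)\ge c\sum_{i\in J\text{ light}}\Phi(y_i)-\theta D.\tag{A.18}$$
Moreover, for every pair $\pi'$ and every $\tilde y\in\Gamma_{\pi'}$, with $w_i=\min(|\tilde y_i|,1)+2\eta$,
$$\sum_{i\in J}h_i\bar g_i(w_i)\le C\sum_{i\in J}h_iw_i+\theta D.\tag{A.19}$$

By (A.2), (A.9) and (A.16), the summands in (A.18) and (A.19) are bounded by $CD/m$, and their variances total at most $CD^2/m$. Lemma 1 bounds each failure probability by $2\exp(-c\theta^2m)$.

For (A.17), let $\chi_i=I(\omega_i\zeta_i\le N^{-\sigma})$. By Markov's inequality and (A.15), all the $\chi_i$ equal 1 outside one event of probability at most $CN^{-\sigma}$.

For light $i$, put $X_i=y_i\xi_i\chi_i/D$. Then $|X_i|\le CN^{-\sigma}$. Since $\mathrm E\xi_i=0$,
$$\sum|\mathrm EX_i|\le CN^{(r-1)\sigma}\sum\omega_i^r\le CN^{-\sigma}.$$
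By Hölder's inequality, (A.9) and (A.15),
$$\sum\mathrm EX_i^2\le C\sum(h_i/D)^{r'}\le CN^{1-r'/2}m^{-r'/2}\le CN^{-\sigma}.$$

By (A.9) there are at most $C\sqrt D$ heavy indices, and each has $\omega_i\ge D^{-1/2}$. For these indices $\zeta_i^2\chi_i/D$ is at most $N^{-2\sigma}$ and has mean at most $CN^{-\sigma}D^{-1/2}$. Their means and variances therefore also total at most $CN^{-\sigma}$.

Lemma 1 now bounds the failure probability of each truncated inequality in (A.17) by $2\exp(-c\theta^2N^\sigma)$. There are at most $N^C$ inequalities in all, and $N$ runs over powers of two. The Borel–Cantelli lemma proves the claim.

*Step 4: conclusion.* Let $N$ be large and let (A.3) and (A.17)–(A.19) hold. Suppose that $\|\hat\beta_n\|\ge\varepsilon$ for some $n\in[N,2N]$. Put
$$f_i=\min(|z_i|,1)+|g_i|I(|z_i|>1),\qquad T(t)=\sum_{i\le t}\{\Phi(z_i)+\Psi(f_i)\}.$$
For $|z_i|>1$ we have $|g_i|\le C|z_i|$ in Case I and $|g_i|\le C|z_i|^{q-1}$ in Case II. Hence
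$$\Psi(f_i)\le C\{\Phi(z_i)+z_ig_i\}.\tag{A.20}$$
In particular, $c_\varepsilon m\le T(t)\le CQ$ for $N\le t\le n$.

Take the branch of $n$ from Lemma 4. The index 0 is not active, since otherwise $\|\hat\beta_n\|_N\le2KQ/\Lambda$, contrary to $H_N(\hat\beta_n)\ge c_\varepsilon m$. For each active $j$, choose $D_j\in\mathcal D$ with
$$4T(a_{j+1})\le D_j<8T(a_{j+1}),$$
and put $\pi_j=(\nu_j,D_j)$. The levels $D_j$ are nondecreasing in $j$.

Lemma 4(b) gives $\gamma\in F_j$ with $\|\hat\beta_n-\gamma\|_{a_{j+1}}\le2KQ/\Lambda$. As $t_j\le a_{j+1}$, we have $H_{t_j}(\gamma)\le2T(a_{j+1})+1\le D_j$. Rounding the coordinates of $\gamma$ changes $x_i'\gamma$ by at most $CQ^2/\Lambda$. We thus obtain $y^{(j)}\in\Gamma_{\pi_j}$ with
$$|y_i^{(j)}-z_i|\le\eta\qquad(i\le a_{j+1}).\tag{A.21}$$

The first active index has $a_j=0$, so its pair is marked. Let $j$ be the last active index whose pair is marked. Write $a=a_{j+1}$, $D=D_j$ and $y=y^{(j)}$. The envelope $h$ and the words light and heavy now refer to $\pi_j$.

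The intervals $(a_l,a_{l+1}]\subset I_{\nu_l}$, for active $l>j$, partition $(a,n]$. None of these $\pi_l$ is a successor of $\pi_j$. Since $\sum_{i\le a_{l+1}}\Psi(f_i)\le D_l$, it follows that
$$\sum_{a_l<i\le a_{l+1}}h_if_i<\theta D.$$
Also, $(a,n]$ contains no heavy index. Otherwise the vector with the single entry $\sqrt D$ at that index would satisfy (A.10).

Apply (A.19) on $(a_l,a_{l+1}]$ with $\tilde y=y^{(l)}$. There $w_i\le f_i+3\eta$. Moreover $|g_i|\le\bar g_i(w_i)$ if $|z_i|\le1$, and $|g_i|\le f_i$ otherwise. Since $\eta\sum h_i\le1$, we obtain
$$\sum_{a<i\le n}h_i|g_i|\le C\theta D.\tag{A.22}$$

Next consider $i\le a$. If $|y_i|>2\eta$, then $y_i/2$ lies strictly between $0$ and $z_i$, so $z_ig_i\ge Z_i(y_i/2)$. Otherwise $Z_i(y_i/2)\le C\eta$. Together with (A.18), (A.20) and (A.21), this gives
$$c\sum_{i\le a\text{ light}}\{\Phi(z_i)+\Psi(f_i)\}\le\sum_{i\le a\text{ light}}z_ig_i+C\theta D.\tag{A.23}$$

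Heavy indices occur only in Case I. For such an index put $u=e_i-z_i$. Since $\rho$ is not monotone and $|\hat\psi_i|\le C(1+|u|)$, we have $u\hat\psi_i\ge c(|u|+\hat\psi_i^2)-C$. Also $\Phi(z_i)+\Psi(f_i)\le C(|u|+\hat\psi_i^2+\zeta_i^2)$. Bounding $|e_i\hat\psi_i|$ by a small multiple of $\hat\psi_i^2$ plus $Ce_i^2$, we get
$$-z_i\hat\psi_i=u\hat\psi_i-e_i\hat\psi_i\ge c\{\Phi(z_i)+\Psi(f_i)\}-C\zeta_i^2.\tag{A.24}$$

Sum (A.24) over the heavy $i\le a$, add (A.23), and use (A.17). Replacing $z_i$ by $y_i$ in the products $z_ig_i$ and $z_i\hat\psi_i$ costs at most $CQ\eta$. Therefore
$$\begin{aligned}cT(a)&\le\sum_{i\le a\text{ light}}y_ig_i-\sum_{i\le a\text{ heavy}}y_i\hat\psi_i+C\theta D\\&=\sum_{i\le n\text{ light}}y_i\xi_i-\sum_{a<i\le n}y_ig_i+C\theta D\ \le\ C'\theta D.\end{aligned}$$
The equality uses $\sum_{i\le n}y_i\hat\psi_i=0$, which follows from (A.1), and the absence of heavy indices in $(a,n]$. The last inequality uses (A.17) and (A.22).

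Since $T(a)>D/8$ and $\theta\to0$, this is impossible for large $N$. Hence almost surely $\|\hat\beta_n\|<\varepsilon$ for all large $n$. Letting $\varepsilon$ decrease to zero along a sequence proves both assertions. ∎
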